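# No Eigenvalues Required! A Minimalist Convergence Proof for RpGAN

Claude

*Autonomous unpublished manuscript*

## Abstract

Local convergence of GAN training is usually established through the spectrum of a Jacobian. When the equilibria form a manifold, this route also needs a change of coordinates and a stability theorem for non-isolated fixed points. We show that the convergence theorem behind R3GAN, due to Huang, Gokaslan, Kuleshov, and Tompkin, needs none of these. First, we add the squared distance to the equilibria and the squared norm of the gradient vector field, a combination known from convex saddle-point dynamics. Second, we expand two squares to show that every small gradient step shrinks this sum by a fixed factor. A telescoping sum finishes the proof. The argument is self-contained, keeps the original assumptions, and covers $R_1$, $R_2$, and $R_1+R_2$ at once.

## 1 Introduction

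R3GAN [3] is trained with the relativistic pairing loss (RpGAN) [4] and zero-centered gradient penalties [6, 10]. Its main theorem states that gradient descent on this loss converges locally, at a linear rate, to a manifold of equilibria.

The proof by Huang et al. [3] has seven lemmas. Four of them, and the concluding argument, are referred to Mescheder et al. [6], who build on Nagarajan and Kolter [8]. Written out, that argument straightens the manifold, locates the complex eigenvalues of a block of the Jacobian, and transfers this information to the update operator. It then proves and applies a convergence theorem for manifolds of fixed points.

We replace this sequence with one inequality. Let $\mathcal M$ be the manifold of equilibria and $v$ the regularized gradient vector field. We show that

$$V(w)=\operatorname{dist}(w,\mathcal M)^2+\|v(w)\|^2 \tag{1}$$

contracts at every step. The function comes from earlier work: Cherukuri et al. [2] found it for continuous-time saddle dynamics of strongly convex programs. Our contribution is to show that it also gives a linear rate for discrete steps, without convexity, and near a curved set of equilibria. The resulting proof has three short lemmas and uses only calculus and compactness. Appendix B contains the formal theorem and the entire proof.

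## 2 Two Half-Measures: Convergence with Distance + Gradient Norm

### 2.1 Regularized RpGAN

For a generator $G_\theta$ and a discriminator $D_\psi$, the RpGAN objective is

$$\mathcal L(\theta,\psi)=\mathbb E\big[f\big(D_\psi(G_\theta(z))-D_\psi(x)\big)\big],$$

where $z\sim p_z$ and $x\sim p_{\mathcal D}$ are independent. Let $p_\theta$ be the law of $G_\theta(z)$. We treat both penalties together:

$$R(\theta,\psi)=\frac{\gamma_1}{2}\,\mathbb E_{x\sim p_{\mathcal D}}\|\nabla_xD_\psi(x)\|^2+\frac{\gamma_2}{2}\,\mathbb E_{x\sim p_\theta}\|\nabla_xD_\psi(x)\|^2,$$

with $\gamma_1,\gamma_2\ge0$ and $\gamma=\gamma_1+\gamma_2>0$. Writing $w=(\theta,\psi)$, a gradient step with learning rate $\eta$ is

$$w^+=w+\eta\,v(w),\qquad v=\begin{pmatrix}-\nabla_\theta\mathcal L\\ \nabla_\psi\mathcal L-\nabla_\psi R\end{pmatrix}. \tag{2}$$

The fields $\tilde v_1$ and $\tilde v_2$ of [3] are the cases $\gamma_2=0$ and $\gamma_1=0$.

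### 2.2 What Decreases During Training

The first candidate is the distance to the equilibria.

**Proposition I.** (Informal) *A gradient step can increase the distance to the equilibria, however small the learning rate.*

Appendix A gives an example. The cause is that only the discriminator is damped. If the whole error lies in the generator, then the distance does not change to first order. In that situation, however, the discriminator detects the error and has a nonzero velocity. This velocity is damped, so the gradient norm falls.

**Proposition II.** (Informal) *Under the assumptions of Huang et al. [3], the sum $V$ contracts at every small gradient step near an equilibrium. Hence training converges locally at a linear rate.*

In Appendix B, we express the damping as a nonnegative quadratic form $q(u)=-\langle u,Ju\rangle$, where $J$ is the Jacobian of $v$ at the equilibrium. At displacement $u$ from $\mathcal M$, the two terms of $V$ lose about $2\eta\,q(u)$ and $2\eta\,q(Ju)$. Both losses can vanish only if $u$ is tangent to $\mathcal M$. But the displacement from a nearest point is normal to $\mathcal M$.

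**Discussion.** Distance as a Lyapunov function for saddle dynamics goes back to Kose [5] and Uzawa [12]. The gradient norm is also classical; see Seung [11]. For GANs, Nagarajan and Kolter [8] supplement their spectral proof by showing that the distance to a subspace of equilibria is non-increasing along the linearized flow. Proposition I shows that this monotonicity does not survive discretization.

The closest work to our method is Cherukuri et al. [2, Theorem 5.1]. They show that a version of Eq. 1 strictly decreases along the projected saddle flow of the Lagrangian of a strongly convex program. Their theorem does not apply here, since GAN objectives need not be convex-concave even locally [8]. More broadly, recovering full decay from partial damping is the theme of hypocoercivity [13], which An and Lu [1] apply to descent-ascent through a modified norm.

## 3 A Roadmap to the Shorter Proof

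We start from the proof in [3], including the parts it takes from [6, 7, 8], and record what happens to each component.

| Component of the spectral proof | In this paper |
|---|---|
| Compute the Jacobian at the equilibrium | Kept and condensed (Lemma B.2.1) |
| Show that its blocks are nondegenerate off the tangent space | Kept (Lemma B.2.2) |
| Straighten the manifolds by local coordinates | Removed |
| Locate the complex eigenvalues of a block matrix | Removed |
| Convert real parts into a spectral radius bound for the update | Removed |
| Prove a stability theorem for manifolds of fixed points | Replaced by two squares (Lemma B.2.3) and a telescoping sum |

**The spectral step.** Wang and Chizat [14, Theorem 2.1] give a short proof of a general eigenvalue criterion for games with invertible Jacobian. This can replace the fourth row, but it leaves the passage from eigenvalues to nonlinear convergence. That passage is a theorem in its own right; see the supplement of [6] for maps and Prüss et al. [9] for flows. We avoid it because the contracting quantity is explicit and has no weights to tune.

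**Drift along the manifold.** A local proof must also stop the iterates from sliding along $\mathcal M$ and out of the region where its estimates hold. Here, each step has length at most $\eta\sqrt V$. The usual telescoping argument for contractions therefore bounds the whole path, with no separate estimate for tangential motion.

## 4 Discussion and Limitations

We simplify the proof of an existing guarantee. The theorem is due to Huang et al. [3], and the Jacobian calculation reorganizes theirs and that of Mescheder et al. [6]. We include that calculation so that no step depends on their lemmas.

The scope of the guarantee is unchanged. It is local, assumes smoothness and realizability, and concerns exact gradients. It does not address Adam or minibatch noise. Our contraction constant comes from compactness, so spectral analysis remains the better tool for finding the sharp asymptotic rate.

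## 5 Conclusion

Local linear convergence of regularized RpGAN follows from tracking the distance to the equilibria together with the gradient norm. Wherever one of them stalls, the other decreases.

## References

[1] J. An and J. Lu. Convergence of two-timescale gradient descent ascent dynamics: finite-dimensional and mean-field perspectives. arXiv:2501.17122, 2025.

[2] A. Cherukuri, E. Mallada, S. Low, and J. Cortés. The role of convexity in saddle-point dynamics: Lyapunov function and robustness. *IEEE Transactions on Automatic Control*, 2018. arXiv:1608.08586.

[3] Y. Huang, A. Gokaslan, V. Kuleshov, and J. Tompkin. The GAN is dead; long live the GAN! A modern GAN baseline. *NeurIPS*, 2024. arXiv:2501.05441.

[4] A. Jolicoeur-Martineau. The relativistic discriminator: a key element missing from standard GAN. arXiv:1807.00734, 2018.

[5] T. Kose. Solutions of saddle value problems by differential equations. *Econometrica*, 24:59–70, 1956.

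[6] L. Mescheder, A. Geiger, and S. Nowozin. Which training methods for GANs do actually converge? *ICML*, 2018. arXiv:1801.04406.

[7] L. Mescheder, S. Nowozin, and A. Geiger. The numerics of GANs. *NeurIPS*, 2017. arXiv:1705.10461.

[8] V. Nagarajan and J. Z. Kolter. Gradient descent GAN optimization is locally stable. *NeurIPS*, 2017. arXiv:1706.04156.

[9] J. Prüss, G. Simonett, and R. Zacher. On convergence of solutions to equilibria for quasilinear parabolic problems. arXiv:0807.1539, 2008.

[10] K. Roth, A. Lucchi, S. Nowozin, and T. Hofmann. Stabilizing training of generative adversarial networks through regularization. *NeurIPS*, 2017.

[11] H. S. Seung. Convergence of gradient descent-ascent analyzed as a Newtonian dynamical system with dissipation. arXiv:1903.02536, 2019.

[12] H. Uzawa. Gradient method for concave programming, II: Global stability in the strictly concave case. In *Studies in Linear and Non-Linear Programming*, pp. 127–132. Stanford University Press, 1958.

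[13] C. Villani. Hypocoercivity. *Memoirs of the American Mathematical Society*, 202, 2009.

[14] G. Wang and L. Chizat. Local convergence of gradient methods for min-max games: partial curvature generically suffices. arXiv:2305.17275, 2023.

# Appendices

## A DiracRpGAN: Why Both Terms Are Needed

**Summary.** A two-parameter example proves Proposition I and illustrates the general argument. Appendix B does not depend on it.

Following [3, 6], take $p_{\mathcal D}=\delta_0$, $p_\theta=\delta_\theta$, and $D_\psi(x)=\psi x$. Then $\mathcal M=\{(0,0)\}$ and, with $\beta=f'(0)\neq0$,

$$v(\theta,\psi)=\begin{pmatrix}-\psi f'(\theta\psi)\\ \theta f'(\theta\psi)-\gamma\psi\end{pmatrix},\qquad J=\begin{pmatrix}0&-\beta\\ \beta&-\gamma\end{pmatrix}.$$

One step sends $(\theta,0)$ to $(\theta,\eta\beta\theta)$. This multiplies the squared distance by $1+\eta^2\beta^2>1$, which proves Proposition I.

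For the linearized field $w\mapsto Jw$, the squared gradient norm grows by the same factor at points of the line $\beta\theta=\gamma\psi$. However, the sum $\|w\|^2+\|Jw\|^2$ changes by

$$-2\eta\gamma\big(\psi^2+(\beta\theta-\gamma\psi)^2\big)+O(\eta^2\|w\|^2).$$

The leading term is negative definite because the lines $\psi=0$ and $\beta\theta=\gamma\psi$ meet only at the origin.

## B General Convergence Proof

**Summary.** We compute the Jacobian, show that the two damping terms vanish together only in tangent directions, and deduce that $V$ contracts. All norms are Euclidean.

### B.1 Assumptions

We use the assumptions of [3, Appendix C.1] at a point $w^*=(\theta^*,\psi^*)$. With $x,y\sim p_{\mathcal D}$ independent in the first expectation, define

$$h(\psi)=\mathbb E\big[|D_\psi(x)-D_\psi(y)|^2+\|\nabla_xD_\psi(x)\|^2\big],\qquad g(\theta)=\mathbb E_{x\sim p_\theta}\big[\nabla_\psi D_\psi(x)|_{\psi=\psi^*}\big],$$

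$$\mathcal M_G=\{\theta: p_\theta=p_{\mathcal D}\},\qquad \mathcal M_D=\{\psi:h(\psi)=0\},\qquad \mathcal M=\mathcal M_G\times\mathcal M_D.$$

**Assumption I.** *The distribution $p_{\theta^*}$ equals $p_{\mathcal D}$, and $D_{\psi^*}$ is constant on a neighborhood of $\operatorname{supp}p_{\mathcal D}$.*

In particular, $w^*\in\mathcal M$.

**Assumption II.** *The function $f$ satisfies $f'(0)\ne0$ and $f''(0)<0$.*

**Assumption III.** *Near $\theta^*$ and $\psi^*$, the sets $\mathcal M_G$ and $\mathcal M_D$ are $C^1$ submanifolds. Their tangent spaces $T_G$ and $T_D$ at these points satisfy:*

1. *$\partial_b^2h(\psi^*)\neq0$ for every $b\notin T_D$;*
2. *$\partial_ag(\theta^*)\ne0$ for every $a\notin T_G$.*

We write $T=T_G\times T_D$ for the tangent space of $\mathcal M$ at $w^*$.

We also adopt the smoothness conventions implicit in [3]. The functions $f$, $G$, and $D$ are regular enough for the chain rule, derivatives may be taken under expectations, and near $w^*$ the loss $\mathcal L$ is $C^2$ and the field $v$ is $C^1$.

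### B.2 Convergence

**Theorem.** *Under Assumptions I–III, there are a neighborhood $U$ of $w^*$ and constants $c,\eta_0>0$, with $c\eta_0<1$, such that the following holds. For every $w_0\in U$ and $0<\eta\le\eta_0$, the iterates $w_k$ of Eq. 2 remain in $U$ and converge to a point $w_\infty\in\mathcal M_G\times\mathcal M_D$. With $V$ as in Eq. 1,*

$$\|w_k-w_\infty\|\le \frac{\sqrt{V(w_0)}}{c}\,(1-c\eta)^k.$$

The proof uses three lemmas.

**Lemma B.2.1.** *The field $v$ vanishes on $\mathcal M$, and its Jacobian at $w^*$ has the form*

$$J=\begin{pmatrix}0&-B^\top\\ B&-Q\end{pmatrix},\qquad Ba=f'(0)\,\partial_ag(\theta^*),\qquad b^\top Qb\ge\mu\,\partial_b^2h(\psi^*)\ge0,$$

*where $\mu=\frac12\min\{-f''(0),\gamma\}>0$.*

*Proof.* Let $x\sim p_{\mathcal D}$ and $z\sim p_z$ be independent. Put $y=G_\theta(z)$ and $\Delta=D_\psi(y)-D_\psi(x)$. The chain rule gives

$$\begin{aligned}
\nabla_\theta\mathcal L&=\mathbb E\big[f'(\Delta)\,[\nabla_\theta G_\theta(z)]^\top\nabla_xD_\psi(y)\big],\\
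\nabla_\psi\mathcal L&=\mathbb E\big[f'(\Delta)\,(\nabla_\psi D_\psi(y)-\nabla_\psi D_\psi(x))\big],\\
\nabla_\psi R&=\mathbb E\big[\gamma_1\nabla_{\psi,x}D_\psi(x)\,\nabla_xD_\psi(x)+\gamma_2\nabla_{\psi,x}D_\psi(y)\,\nabla_xD_\psi(y)\big].
\end{aligned}$$

Whenever $\Delta=0$ and $\nabla_xD_\psi$ vanishes at both $x$ and $y$, the integrand of $v$ therefore reduces to

$$\Big(0,\;f'(0)\big(\nabla_\psi D_\psi(y)-\nabla_\psi D_\psi(x)\big)\Big). \tag{3}$$

On $\mathcal M$ this happens almost surely, and $x$ and $y$ have the same law. Hence $v=0$ on $\mathcal M$.

Next, fix $\psi=\psi^*$. For almost every $(x,z)$, both $x$ and $G_{\theta^*}(z)$ lie in $\operatorname{supp}p_{\mathcal D}$. By Assumption I, the integrand then equals Eq. 3 for all $\theta$ in a neighborhood of $\theta^*$, which may depend on $z$. Differentiating under the expectation at $\theta^*$ gives the first block column of $J$. The penalty contributes nothing to $B$, so symmetry of the Hessian of $\mathcal L$ gives the block $-B^\top$.

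Finally, fix $\theta=\theta^*$ and let $\psi=\psi^*+tb$. Now $x$ and $y$ are independent with law $p_{\mathcal D}$, so

$$\mathcal L-R=\mathbb E\big[f(\Delta)-\tfrac\gamma2\|\nabla_xD_\psi(x)\|^2\big],\qquad h=\mathbb E\big[\Delta^2+\|\nabla_xD_\psi(x)\|^2\big].$$

At $t=0$, both $\Delta$ and $\nabla_xD_\psi(x)$ vanish. Also $\mathbb E[\partial_t^2\Delta]=0$, since exchanging $x$ and $y$ reverses the sign of $\Delta$. Two derivatives at $t=0$ thus yield

$$\begin{aligned}
b^\top Qb&=-f''(0)\,\mathbb E\big[(\partial_t\Delta)^2\big]+\gamma\,\mathbb E\|\partial_t\nabla_xD_\psi(x)\|^2,\\
\partial_b^2h(\psi^*)&=2\,\mathbb E\big[(\partial_t\Delta)^2\big]+2\,\mathbb E\|\partial_t\nabla_xD_\psi(x)\|^2.
\end{aligned}$$

Comparing coefficients gives the inequality. ∎

For $u=(a,b)$, the off-diagonal blocks of $J$ cancel in $\langle u,Ju\rangle$. Hence

$$q(u):=-\langle u,Ju\rangle=b^\top Qb\ge0 .$$

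**Lemma B.2.2.** *If $u\notin T$, then $q(u)+q(Ju)>0$.*

*Proof.* Since $v$ vanishes on $\mathcal M$, its Jacobian $J$ vanishes on $T$. Together with Lemma B.2.1 and Assumption III(1), this gives

$$q(a,b)=0\ \Longrightarrow\ b\in T_D\ \Longrightarrow\ J(0,b)=0. \tag{4}$$

Suppose that $u=(a,b)$ satisfies $q(u)=q(Ju)=0$. Applying Eq. 4 to $u$ gives $b\in T_D$ and $Ju=J(a,0)=(0,Ba)$. Applying it to $Ju$ gives $J(0,Ba)=0$, whose first component says that $B^\top Ba=0$. Thus $Ba=0$, and Assumptions II and III(2) give $a\in T_G$. So $u\in T$. ∎

**Lemma B.2.3.** *There are $r,c,\eta_0>0$, with $c\eta_0<1$, such that*

$$V(w^+)\le(1-c\eta)^2\,V(w)\qquad\text{whenever }\|w-w^*\|<r\text{ and }0<\eta\le\eta_0.$$

*Proof.* A submanifold is locally closed, so every $w$ near $w^*$ has a nearest point $\bar w\in\mathcal M$. Choose any such point and set $u=w-\bar w$. Then $\|\bar w-w^*\|\le2\|w-w^*\|$, and minimality makes $u$ normal to $\mathcal M$ at $\bar w$.

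By Lemma B.2.2 and compactness, $q+q\circ J$ is at least some $\kappa>0$ on a neighborhood of the unit sphere of $T^\perp$. Because $\mathcal M$ is $C^1$, that neighborhood contains all unit normals at points of $\mathcal M$ close to $w^*$. Therefore, for $w$ near $w^*$,

$$q(u)+q(Ju)\ge\kappa\|u\|^2. \tag{5}$$

Because $v$ is $C^1$, we have $v(w')-v(w'')=J(w'-w'')+o(\|w'-w''\|)$ as $w',w''\to w^*$. We apply this to the pairs $(w,\bar w)$ and $(w^+,w)$, using $v(\bar w)=0$. In the joint limit $(w,\eta)\to(w^*,0)$,

$$v(w)=Ju+o(\|u\|),\qquad v(w^+)=v(w)+\eta J^2u+o(\eta\|u\|). \tag{6}$$

Now bound $\operatorname{dist}(w^+,\mathcal M)$ by $\|w^+-\bar w\|$ and expand the two squares:

$$\begin{aligned}
V(w^+)&\le\|u+\eta v(w)\|^2+\|v(w^+)\|^2\\
&=V(w)+2\eta\langle u,Ju\rangle+2\eta\langle Ju,J^2u\rangle+o(\eta\|u\|^2)\\
&=V(w)-2\eta\big(q(u)+q(Ju)\big)+o(\eta\|u\|^2).
\end{aligned} \tag{7}$$

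The remainder includes the terms of order $\eta^2\|u\|^2$. For small enough $r$ and $\eta_0$, it is at most $\kappa\eta\|u\|^2$, and Eq. 6 gives $V(w)\le K\|u\|^2$ for a constant $K\ge1$. By Eq. 5,

$$V(w^+)\le V(w)-\kappa\eta\|u\|^2\le(1-\kappa\eta/K)\,V(w).$$

Take $c=\kappa/(2K)$, and reduce $\eta_0$ if necessary so that $c\eta_0<1$. ∎

*Proof of the theorem.* Shrink $r$ so that $\mathcal M$ meets the closed ball of radius $2r$ about $w^*$ in a compact set. Put $\rho=\sqrt V/c$. For $\|w-w^*\|<r$, Lemma B.2.3 gives $\rho(w^+)\le(1-c\eta)\rho(w)$, and so

$$\|w^+-w\|=\eta\|v(w)\|\le c\eta\,\rho(w)\le\rho(w)-\rho(w^+). \tag{8}$$

Since $\rho$ is continuous and $\rho(w^*)=0$, the set

$$U=\{w:\|w-w^*\|+\rho(w)<r\}$$

is a neighborhood of $w^*$. By Eq. 8 and the triangle inequality, $w\in U$ implies $w^+\in U$. For $w_0\in U$, we may therefore sum Eq. 8 along the iterates:

$$\|w_l-w_k\|\le\rho(w_k)\le(1-c\eta)^k\rho(w_0)\qquad(l\ge k).$$

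The iterates are Cauchy, and letting $l\to\infty$ gives the stated rate. Finally, $\|w_\infty-w^*\|\le r$ and $\operatorname{dist}(w_k,\mathcal M)\le c\rho(w_k)\to0$. By the choice of $r$, this implies $w_\infty\in\mathcal M$. ∎

**Alternating updates.** The same proof applies if the two players take one step each in turn. Since $v$ is locally Lipschitz, such a round has the form $w^+=w+\eta s$ with $s=v(w)+O(\eta\|v(w)\|)$. Thus $s=Ju+o(\|u\|)$, so Eq. 6 still holds, as does Eq. 7 with $u+\eta s$ in the first square. For small $\eta$ we also have $\|s\|\le2\|v(w)\|$. Taking $\rho=2\sqrt V/c$ then proves the theorem with an extra factor of 2 in the bound.
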